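\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.2cm]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Minimax Estimation of Conditional Moment Systems\\ and Exact $L_2$ Rates under Realizability Alone}
\author{Claude}
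\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax estimators for instrumental variable (IV) regression usually require a closedness condition. Bennett et al.\ (2023a) removed it for the least norm IV solution by assuming only that this solution and its Lagrange multiplier lie in given function classes. We determine what realizability assumptions of this kind can achieve in general. Consider a finite system of conditional moment restrictions on bounded functions. Some of the functions lie in known classes of size $N$. The others are merely assumed to exist, as in a source condition. For every nondegenerate linear system, we show that the minimax $L_2$ risk is determined, up to constants, by an explicit semidefinite program of fixed size. The risk is therefore of exact order $(\ln N/n)^{\alpha/2}$ for a computable rational $\alpha\in[0,1]$. One tuning-free minimax estimator attains this rate, and $\alpha>0$ exactly when a finite sequence of Lagrangian certificates identifies the target. For continuous nonlinear systems, we characterize the risk by a Hellinger modulus, up to a parametric term. When every unknown function has a class, it follows that identification is enough for uniform consistency. In that case, neither closedness nor a correctly specified list of $N$ distributions improves the worst-case rate, apart from the parametric term.
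\end{abstract}

\section{Introduction}

Many functions of interest in causal inference and econometrics are defined by conditional moment restrictions. The basic example is nonparametric instrumental variable (NPIV) regression \citep{newey2003}. From $n$ independent copies of $(X,Y,Z)$, one seeks a solution of
\[
\Tcal h=r_0,\qquad \Tcal h=\EE[h(X)\mid Z],\quad r_0=\EE[Y\mid Z].
\]
With general function approximation, the standard approach is a minimax problem over a hypothesis class $\Hcal$ and a discriminator class $\Gcal$. Its usual analysis needs \emph{closedness}: $\Gcal$ must contain $\Tcal h-r_0$ for every $h\in\Hcal$ \citep{dikkala2020,liao2020}. This condition concerns all the wrong hypotheses, and enlarging $\Hcal$ can destroy it.

\citet{bennett2023a} showed that \emph{realizability}, which concerns only the truth, can replace closedness. Under a source condition, the least norm solution $h_0$ has a Lagrange multiplier $g_0$, and the pair solves
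\begin{equation}\label{eq:kkt}
\EE[Y-h_0(X)\mid Z]=0,\qquad \EE[g_0(Z)-h_0(X)\mid X]=0 .
\end{equation}
If $h_0\in\Hcal$ and $g_0\in\Gcal$, and both classes have at most $N$ elements, their Lagrangian estimator has $L_2$ error $O(\delta_n^{1/2})$. Here and below,
\[
\delta_n=\sqrt{\ln N/n}.
\]

Their argument relies on the strongly convex saddle point structure of \eqref{eq:kkt}, and it leaves three general questions. First, for which systems of equations can closedness be dropped, and which auxiliary functions must then be modeled? Second, what is the best possible rate, and does dropping closedness make it worse? Third, is the Lagrangian method enough, or can some systems be learned only by other means?

We answer these questions for all systems at once. We allow any finite number of equations with different conditioning variables. Each function in the system is known, or modeled by a class, or only assumed to exist. Our results are as follows.
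\begin{enumerate}
\item \textbf{Exact rates} (Theorem~\ref{thm:main}). Every nondegenerate linear system has minimax risk of order $\delta_n^{\alpha}$, with no logarithmic gap. The exponent $\alpha$ is rational and is read off a small semidefinite program. Thus either a polynomial rate is attainable, or uniform consistency fails already for classes with two elements.
\item \textbf{Completeness of the Lagrangian method} (Theorems~\ref{thm:cert} and~\ref{thm:upper}). We have $\alpha>0$ if and only if the identification argument for \eqref{eq:kkt}, applied finitely many times, determines the target. A single estimator without tuning parameters attains the optimal rate for each of these systems.
\item \textbf{Closedness is not needed} (Theorems~\ref{thm:general} and~\ref{thm:fixed}). Suppose that all unknown functions are modeled. Then, even for nonlinear systems, realizability gives the same worst-case rate as a correct list of $N$ distributions, up to an additive $\delta_n$. Such a list implies closedness. A version of this statement holds for each fixed finite class.
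\end{enumerate}

\begin{table}[t]
\centering\small
\caption{$L_2$ guarantees with general function approximation. The earlier works listed assume source conditions. In our framework, source conditions of integer order are among the equations of the system.}\label{tab:summary}
\begin{tabular}{llll}
\toprule
& System & Assumptions on the classes & Guarantee\\
\midrule
\citet{bennett2023a} & NPIV & realizability & upper bound $\delta_n^{1/2}$\\
\citet{bennett2023b} & NPIV & realizability, closedness & upper bounds\\
\citet{meza2025} & nested NPIV & realizability, closedness & upper bounds\\
\citet{shen2026} & NPIV with no solution & realizability, closedness & upper bounds\\
\midrule
This work & any nondegenerate linear & realizability & minimax rate $\delta_n^{\alpha}$\\
This work & any continuous & realizability & minimax rate up to $+\delta_n$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:summary} compares these results with earlier ones. They rest on two facts. A conditional moment restriction is linear in the data distribution, even when it is nonlinear in the functions. So comparing two candidates is a test between two convex sets, and this remains true in the presence of unmodeled functions. When the restrictions are also linear in the functions, the difficulty of the test is governed by the Gram matrix of the differences between the two candidates. We describe, up to constants, all the Gram matrices that can escape detection.

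Section~\ref{sec:setup} defines the problem and Section~\ref{sec:est} the estimator. Section~\ref{sec:id} treats identification and the exponent $\alpha$. Section~\ref{sec:finite} gives the finite sample results. Section~\ref{sec:disc} computes $\alpha$ for systems studied in earlier work. All proofs are in the appendix.

\subsection{Related Works}

Most analyses of minimax IV estimators assume closedness \citep{dikkala2020,liao2020,bennett2023b,meza2025,shen2026}. \citet{li2024} instead assume a model for the conditional density. Guarantees under realizability of a primal and a dual function are known for particular problems. These include off-policy evaluation \citep{uehara2020}, proximal causal inference \citep{kallus2021}, off-policy function estimation \citep{huang2022} and NPIV \citep{bennett2023a}. Systems with different conditioning variables were studied with sieves by \citet{ai2007}.

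The closest structural results come from offline reinforcement learning. \citet{xie2021} compare pairs of candidates using test functions built from the pair, as we do. \citet{foster2022} prove lower bounds by hiding unmodeled structure in a large state space. \citet{jia2024} bound the sample complexity of policy evaluation from both sides through an aggregated model. Our treatment of unmodeled functions follows the same idea. These works concern Bellman equations and do not give rate exponents for general systems.

Several of our tools are classical. Tests between convex sets of distributions, and estimators built from them, are due to Le Cam and Birg\'e \citep{lecam1986,birge2006}; we use a saddle point form as in \citet{goldenshluger2015}. Moduli of continuity are known to determine the risk for linear functionals over convex models \citep{donoho1991,polyanskiy2019}. Our certificates adapt facial reduction \citep{borwein1981}, and the bound $2^{-s}$ in Theorem~\ref{thm:cert} parallels the error bound of \citet{sturm2000}. To our knowledge, the reduction of the minimax risk to a semidefinite program of fixed size is new, as are its consequences for closedness.

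\section{Problem Setup}\label{sec:setup}

We observe $n$ independent copies of $W=(W_1,\dots,W_r)\sim P$. Each $W_s$ takes values in a compact Euclidean set, and $W_S=(W_s)_{s\in S}$. We write $\|\cdot\|$ and $\|\cdot\|_n$ for the population and empirical $L_2$ norms, $\EE_n$ for the sample mean, and $|\cdot|$ for the Euclidean or Frobenius norm.

A \emph{system} concerns $k$ functions $f^*_j(W_{S_j})$ with values in $[-1,1]$, where each $S_j\subset[r]$ is nonempty. It consists of finitely many restrictions
\begin{equation}\label{eq:system}
\EE\big[\rho_i(f^*_1,\dots,f^*_k)\,\big|\,W_{T_i}\big]=0,\qquad i=1,\dots,q,
\end{equation}
with $T_i\subset[r]$ and continuous $\rho_i:[-1,1]^k\to\RR$, together with a partition $[k]=K\cup M\cup U$:
\begin{itemize}
\item for $j\in K$, the function $f_j^*$ is \emph{known}, as the outcome $Y$ is;
\item for $j\in M$, it is \emph{modeled}, meaning that it lies in a known class $\Fcal_j$;
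\item for $j\in U$, it is \emph{unmodeled}, meaning that we only assume it exists.
\end{itemize}
The target is $f_1^*$, where $1\in M$. We assume that \eqref{eq:system} has a solution under at least one distribution. We write $j\preceq i$ if $S_j\subset T_i$, so that functions of $W_{S_j}$ are valid instruments for restriction $i$. For example, \eqref{eq:kkt} is a system with $Y$ known and $h_0,g_0$ modeled. Declaring $g_0$ unmodeled keeps the source condition and drops the class $\Gcal$.

A \emph{problem of size $N$} specifies the sample spaces, the known functions, and classes $\Fcal_j$ of at most $N$ measurable $[-1,1]$-valued functions of $W_{S_j}$. Let $\Fcal=\prod_{j\in M}\Fcal_j$. For $f\in\Fcal$ we set $f_j=f_j^*$ for $j\in K$. A pair $(P,f^*)$ is \emph{admissible} if it satisfies \eqref{eq:system} and $f_j^*\in\Fcal_j$ for all $j\in M$. The minimax risk under realizability is
\[
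R(n,N)=\sup_{\text{problems of size }N}\ \inf_{\hat f_1}\ \sup_{(P,f^*)\text{ admissible}}\big(\EE\|\hat f_1-f_1^*\|^2\big)^{1/2}.
\]
This is the best guarantee that depends on the classes only through their size. We assume $N\ge2$ and $\delta_n\le1$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the system.

\paragraph{A benchmark stronger than closedness.}
Define $R^{\mathrm{list}}(n,N)$ in the same way, except that the problem also specifies a list of at most $N$ admissible pairs and the inner supremum runs over this list. Clearly $R^{\mathrm{list}}\le R$. If $U=\emptyset$, a list yields the discriminator classes
\begin{equation}\label{eq:closed}
\Gcal_i=\big\{\EE_P[\rho_i(f)\mid W_{T_i}]:\ f\in\Fcal,\ P\text{ on the list}\big\}.
\end{equation}
They satisfy closedness under every distribution on the list, and $\ln|\Gcal_i|\le(k+1)\ln N$. Hence a lower bound on $R^{\mathrm{list}}$ is also a lower bound under closedness.

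\paragraph{Linear systems.}
A system is \emph{linear} if $\rho_i(u)=a_i^\top u$ with $a_i\in\RR^k$. For such systems the bound $1$ on the functions is only a normalization. Our lower bound for them uses one condition.

\begin{assum}[Nondegeneracy]\label{ass:nd}
There is a positive definite $k\times k$ matrix $A$ such that $(Aa_i)_j=0$ whenever $j\preceq i$.
\end{assum}

This is a property of the equations and does not restrict $P$. It holds if some distribution admits a solution whose $k$ coordinates are linearly independent, since $A$ can then be their second moment matrix. All the systems in Section~\ref{sec:disc} satisfy it.

\section{A Self-Normalized Minimax Estimator}\label{sec:est}

In this section and the next, the system is linear. Our estimator takes its instruments from the hypothesis class itself. With $e_j$ the standard basis of $\RR^M$, define the space of multipliers
\[
\Lcal=\operatorname{span}\{a_ie_j^\top:\ j\in M,\ j\preceq i\}\subset\RR^{k\times M}.
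\]
For $f,f'\in\Fcal$ and $\Lambda\in\Lcal$, let $\varphi=\Lambda(f'-f)$, which is a vector of $k$ functions. By \eqref{eq:system},
\begin{equation}\label{eq:orth}
\sum_{j=1}^k\EE[f_j^*\varphi_j]=0 .
\end{equation}
We evaluate this moment at a candidate $f$, replacing each unmodeled term by a lower bound:
\[
L_n(f,f',\Lambda)=\sum_{j\in K\cup M}\EE_n[f_j\varphi_j]-\sum_{j\in U}\|\varphi_j\|_n .
\]
Next, we record the smallest noise level that could explain this value:
\[
\Psi_n(f,f',\Lambda)=\min\big\{t\ge0:\ L_n(f,f',\Lambda)\le t\|\varphi\|_n+t^2\big\}.
\]
The estimator is
\begin{equation}\label{eq:est}
\hat f\in\argmin_{f\in\Fcal}\ \sup_{f'\in\Fcal,\ \Lambda\in\Lcal,\ |\Lambda|\le1}\Psi_n(f,f',\Lambda).
\end{equation}

To see the connection with \citet{bennett2023a}, let $\ell_n(h,g)=\EE_n[h^2/2+(Y-h)g]$ be their Lagrangian. For system \eqref{eq:kkt}, one choice of $\Lambda$ gives
\begin{equation}\label{eq:gap}
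L_n=\EE_n[(Y-h)(g'-g)+(g-h)(h'-h)]=\ell_n(h,g')-\ell_n(h',g)+\tfrac12\|h-h'\|_n^2 .
\end{equation}
Thus \eqref{eq:est} searches over a finite-dimensional family of generalized duality gaps.

\section{Identification and the Rate Exponent}\label{sec:id}

\subsection{A Semidefinite Program}

For $\delta\ge0$, let $\omega(\delta)$ be the maximum of $|d_1|$ over vectors $(d_j)_{j\in M}$ and $(v_j)_{j\in[k]}$ in a Euclidean space, subject to
\begin{equation}\label{eq:sdp}
\begin{gathered}
|v_j|\le\delta\ \ (j\in K),\qquad |d_j|\le1,\ \ |v_j-d_j|\le\delta\ \ (j\in M),\qquad |v_j|\le1\ \ (j\in U),\\
\Big\langle\sum_{l=1}^k a_{il}v_l,\ d_j\Big\rangle=0\qquad\text{for all }j\in M\text{ and all }i\text{ with }j\preceq i .
\end{gathered}
\end{equation}
Think of $d_j$ as the difference between two candidates for $f_j^*$. The constraints say that, after a perturbation of size $\delta$, the differences satisfy every restriction when tested against one another. They are linear in the Gram matrix of the vectors. Hence $\omega(\delta)^2$ is the value of a semidefinite program of order at most $2k$. The program involves neither the classes nor the sample spaces.

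\begin{lemma}\label{lem:omega}
Write $(\Lambda d)_j=\sum_{l\in M}\Lambda_{jl}d_l$.
\begin{enumerate}
\item[(a)] Vectors $d_j$ with $|d_j|\le1$ extend to a solution of \eqref{eq:sdp} if and only if
\begin{equation}\label{eq:dual}
\sum_{j\in M}\ip{d_j}{(\Lambda d)_j}\le\sum_{j\in U}|(\Lambda d)_j|+\delta\sum_{j\notin U}|(\Lambda d)_j|\qquad\text{for all }\Lambda\in\Lcal .
\end{equation}
\item[(b)] The function $\omega$ is nondecreasing, $\min(\delta,1)\le\omega(\delta)\le1$, and $\omega(t\delta)\le t\,\omega(\delta)$ for $t\ge1$.
\item[(c)] There is a rational $\alpha\in[0,1]$ such that $\omega(\delta)\asymp\delta^\alpha$ on $(0,1]$. If the $a_i$ are rational, a finite algorithm computes $\alpha$.
\end{enumerate}
\end{lemma}

We call $\alpha$ the \emph{exponent} of the system.

\subsection{Lagrangian Certificates}

For $\Lambda\in\Lcal$ and $x\in\RR^M$, let $Q_\Lambda(x)=\sum_{j\in M}x_j(\Lambda x)_j$. Call $\Lambda$ a \emph{certificate} on a subspace $E\subset\RR^M$ if
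\begin{itemize}
\item $(\Lambda x)_j=0$ for all $j\in U$ and $x\in E$, and
\item $Q_\Lambda$ is nonnegative and not identically zero on $E$.
\end{itemize}
Start from $E_0=\RR^M$. As long as $E_s$ has a certificate, choose any one and pass to the subspace $E_{s+1}=\{x\in E_s:Q_\Lambda(x)=0\}$. The dimension drops at each step, so the procedure stops after at most $|M|$ steps.

\begin{theorem}[Completeness of Lagrangian certificates]\label{thm:cert}
If $x_1=0$ for all $x\in E_s$, then $\alpha\ge2^{-s}$. If the procedure stops at a subspace that contains a vector with $x_1\ne0$, then $\alpha=0$.
\end{theorem}

For system \eqref{eq:kkt}, the negative of the multiplier in \eqref{eq:gap} has $Q(x)=x_h^2$. So one certificate suffices and $\alpha\ge1/2$. This is the strong convexity argument of \citet{bennett2023a}. Together with Theorem~\ref{thm:main} below, Theorem~\ref{thm:cert} shows that when repeating this argument fails, every estimator fails.

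\section{Finite Sample Guarantees}\label{sec:finite}

\subsection{Linear Systems}

Our upper bound allows infinite and misspecified classes.

\begin{theorem}[$L_2$ error of the estimator]\label{thm:upper}
Let $f^*$ solve a linear system under $P$, and let $\delta>0$. Let $f^\dagger\in\Fcal$ satisfy $\|f_j^\dagger-f_j^*\|\le\delta$ for $j\in M$, and set $f_j^\dagger=f_j^*$ for $j\notin M$. Suppose that, for all $f\in\Fcal$, $b\in\RR^M$ and $u\in\{f_1^\dagger,\dots,f_k^\dagger\}\cup\{f_j:j\in M\}$,
\begin{equation}\label{eq:dev}
\big|(\EE_n-\EE)[u\,b^\top(f-f^\dagger)]\big|\le\delta\|b^\top(f-f^\dagger)\|+\delta^2|b| .
\end{equation}
Then every minimizer in \eqref{eq:est} satisfies $\|\hat f_1-f_1^*\|\le C\omega(\delta)$. If $|\Fcal_j|\le N$ for all $j$, then \eqref{eq:dev} holds with probability at least $1-\eta$ whenever $\delta\ge C\sqrt{\ln(N/\eta)/n}$.
\end{theorem}

For infinite classes, \eqref{eq:dev} is the usual localized deviation inequality associated with a critical radius \citep[Chapter 14]{wainwright2019}. Our main result is that the bound is optimal for every nondegenerate system.

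\begin{theorem}[Exact minimax rate]\label{thm:main}
For every linear system that satisfies Assumption~\ref{ass:nd},
\[
R(n,N)\ \asymp\ \omega(\delta_n)\ \asymp\ \Big(\frac{\ln N}{n}\Big)^{\alpha/2},
\]
and the estimator \eqref{eq:est} attains this rate. If $U=\emptyset$, then $R^{\mathrm{list}}(n,N)$ has the same order.
\end{theorem}

In particular, no such system has a logarithmic rate or an irrational exponent. Either $\alpha\ge2^{-|M|}$, or $\inf_nR(n,2)>0$.

\subsection{Nonlinear Systems and the Value of Closedness}

For a general system, Gram matrices are replaced by distributions on a cube of fixed dimension. Let $\xi=(y,x^0,x^1,z)$ have entries in $[-1,1]$, with the four blocks indexed by $K,M,M,U$. Let $\xi_j$ denote $y_j$, $(x_j^0,x_j^1)$ or $z_j$, according to the type of $j$. For $b\in\{0,1\}$, call a law of $\xi$ \emph{$b$-valid} if
\[
\EE\big[\rho_i(y,x^b,z)\,\big|\,(\xi_j)_{j\preceq i}\big]=0\qquad\text{for all }i .
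\]
Let $\Ccal_b$ be the set of $(y,x^0,x^1)$-marginals of $b$-valid laws. With $\Hel^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ and $\Delta=x_1^1-x_1^0$, define
\[
\Omega(\delta)^2=\sup\Big\{\int\Delta^2\,d(\mu_0\wedge\mu_1):\ \mu_0\in\Ccal_0,\ \mu_1\in\Ccal_1,\ \Hel(\mu_0,\mu_1)\le\delta\Big\}.
\]

\begin{theorem}[General systems]\label{thm:general}
For every system,
\[
c\,\Omega(\delta_n)\le R(n,N)\le C\{\Omega(\delta_n)+\delta_n\},
\]
with constants that depend only on $k$. If $U=\emptyset$, the lower bound also holds for $R^{\mathrm{list}}(n,N)$.
\end{theorem}

Say that a system \emph{identifies its target} if any two solutions of \eqref{eq:system}, under the same distribution and with the same known functions, have almost surely equal first coordinates. The NPIV equation alone does not identify $h_0$, while \eqref{eq:kkt} does.

\begin{corollary}\label{cor:closed}
Suppose $U=\emptyset$. Then $R(n,N)\le C\{R^{\mathrm{list}}(n,N)+\delta_n\}$. Moreover, $R(n,N)\to0$ as $\delta_n\to0$ if and only if the system identifies its target.
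\end{corollary}

These statements take the worst case over classes. The next one holds for a given class.

\begin{theorem}[A fixed class]\label{thm:fixed}
Suppose $U=\emptyset$. Fix a problem with finite $\Fcal$ in which the known functions and the candidates are continuous. Let $r_n$ be the supremum, over lists of two admissible pairs, of the minimax root mean squared $L_2$ error on the list from $n$ observations. There is an estimator that is given no list, uses $\lceil16n\ln(2|\Fcal|/\eta)\rceil$ observations, and satisfies
\[
\|\hat f_1-f_1^*\|\le3r_n+2n^{-1/2}
\]
with probability at least $1-\eta$ under every admissible pair.
\end{theorem}

By \eqref{eq:closed}, any risk bound that holds under closedness for all discriminator classes of size at most $2|\Fcal|$ is a bound on $r_n$. So closedness can be removed from such a guarantee at the cost of a factor $O(\ln(|\Fcal|/\eta))$ in the sample size, a constant factor and a parametric term in the error.

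\section{Discussions}\label{sec:disc}

Theorem~\ref{thm:main} turns each of the following minimax problems into a short calculation with vectors. Appendix~\ref{app:ex} carries out the calculations and verifies Assumption~\ref{ass:nd}.

\subsection{Comparison to Bennett et al.\ (2023a)}

Consider NPIV with a source condition of integer order $\beta\ge1$:
\begin{equation}\label{eq:chain}
\Tcal u_0=r_0,\qquad u_0=\Tcal^*u_1,\qquad u_1=\Tcal u_2,\qquad u_2=\Tcal^*u_3,\qquad\dots
\end{equation}
The sequence ends with $u_\beta$, and $\Tcal^*g=\EE[g(Z)\mid X]$. Here $u_0=h_0$ and $u_1=g_0$.

\begin{proposition}\label{prop:chain}
Let any subset of $u_0,\dots,u_\beta$ that contains $u_0$ be modeled. Let $p$ be the largest index such that $u_0,\dots,u_p$ are all modeled. For $0\le j\le p$, the exponent for the target $u_j$ is $(p-j)/(p+1)$.
\end{proposition}

Thus the rate $\delta_n^{1/2}$ of \citet{bennett2023a} is optimal for finite classes. It remains optimal under a source condition of any higher order, unless $u_2$ is modeled. Their assumption $g_0\in\Gcal$ cannot be dropped, even if every other function in \eqref{eq:chain} is modeled. Since ordinary regression has $\alpha=1$, we also see that every rational number in $[0,1]$ is the exponent of some system.

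\subsection{Comparison to Shen et al.\ (2026)}

\citet{shen2026} allow $\Tcal h=r_0$ to have no solution. They estimate the least norm minimizer $h_0$ of $\|\Tcal h-r_0\|$ under closedness. Under the source condition $h_0=\Tcal^*g_0$, and with the residual $e_0=r_0-\Tcal h_0$, this target is characterized by
\begin{equation}\label{eq:ls}
\EE[Y-h_0(X)-e_0(Z)\mid Z]=0,\qquad\EE[e_0(Z)\mid X]=0,\qquad\EE[g_0(Z)-h_0(X)\mid X]=0 .
\end{equation}

\begin{proposition}\label{prop:ls}
In \eqref{eq:ls}, let $h_0$ and $g_0$ be modeled. The exponent for $h_0$ is $1/3$ if $e_0$ is modeled, and $0$ otherwise.
\end{proposition}

So when the IV equation may fail, no method based only on $\Hcal$ and $\Gcal$ is uniformly consistent. A third class for the residual restores consistency without closedness. The optimal rate is then $n^{-1/6}$ instead of $n^{-1/4}$.

\subsection{Comparison to Meza and Singh (2025)}

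In nested NPIV, each solution is the outcome of the next equation. With $h_0=Y$ in this subsection only,
\[
\EE[h_{t-1}-h_t(X_t)\mid Z_t]=0,\qquad t=1,\dots,\tau .
\]
There are two natural ways to select a solution. Minimizing $\|h_t\|$ one stage at a time gives the multiplier equations $h_t=\EE[g_t(Z_t)\mid X_t]$. Minimizing $\sum_t\|h_t\|^2$ jointly gives $h_t=\EE[g_t(Z_t)-g_{t+1}(Z_{t+1})\mid X_t]$, with $g_{\tau+1}=0$.

\begin{proposition}\label{prop:nested}
Let $h_1,\dots,h_\tau$ and $g_1,\dots,g_\tau$ be modeled. The exponent for $h_\tau$ is $2^{-\tau}$ with the stagewise multiplier equations, and $1/2$ with the joint ones.
\end{proposition}

For two stages and source order one, the sequential estimator of \citet{meza2025} has error $O(\delta_n^{1/4})$ under closedness. The estimator \eqref{eq:est} attains this rate with realizable multipliers instead. The joint selection has a different source condition and may have a different target. Its exponent does not depend on the depth.

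\section{Conclusion}

We characterized the $L_2$ rates attainable under realizability alone for conditional moment systems. For nondegenerate linear systems, one semidefinite program gives the exact rate, one estimator attains it, and Lagrangian certificates decide whether uniform consistency is possible. Once all unknown functions are modeled, closedness does not improve this rate.

Our matching lower bounds are for the worst class of a given size. They do not give the exact rate for a particular infinite class, such as a Sobolev ball. We also make no claim about the computational cost of \eqref{eq:est}. Two further directions are scalar functionals and systems in which one unknown function is evaluated at several arguments, as in discounted Bellman equations.

\appendix

\section{Proofs for Section~\ref{sec:id}}

\subsection{Proof of Lemma~\ref{lem:omega}}

(a) Fix $d$. The norm constraints confine $v=(v_j)$ to a product of closed balls. The remaining constraints say that $v$ is orthogonal to the subspace $\{\Lambda d:\Lambda\in\Lcal\}$. By strict separation of a compact convex set from a subspace, a feasible $v$ exists if and only if, for every $\Lambda\in\Lcal$, the minimum of $\sum_j\ip{v_j}{(\Lambda d)_j}$ over the product of balls is at most zero. This minimum equals the left side of \eqref{eq:dual} minus its right side.

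(b) Monotonicity and $\omega\le1$ are clear. For the lower bound, take $|d_1|=\min(\delta,1)$ and all other vectors zero. For the last claim, divide a solution at level $t\delta$ by $t$.

(c) The feasible Gram matrices form a compact set described by polynomial inequalities in their entries and in $\delta$. By the Tarski--Seidenberg theorem, $\omega$ is semialgebraic. A positive semialgebraic function on $(0,1]$ has a Puiseux expansion at zero, so $\omega(\delta)=c\delta^\alpha(1+o(1))$ with $c>0$ and $\alpha$ rational \citep[see][]{basu2006}. Part (b) gives $\alpha\in[0,1]$ and extends the two-sided bound to $(0,1]$.

For rational coefficients and a given rational $\alpha$, the assertion $\omega(\delta)\asymp\delta^\alpha$ is a first-order sentence about the real field, and hence is decidable. Enumerating the rationals therefore finds $\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:cert}}

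Let $D$ be the matrix with rows $d_j$. Write $Q_\Lambda(D)$ for the sum of $Q_\Lambda$ over the columns of $D$. This is the left side of \eqref{eq:dual}.

\paragraph{Sufficiency.}
Let $d$ be feasible at level $\delta\le1$. Let $\Pi_s$ be the orthogonal projection onto $E_s$, and let $\epsilon_s=|(I-\Pi_s)D|$. Then $\epsilon_0=0$ and $\epsilon_s\le\sqrt k$. Let $\Lambda$ be the certificate chosen on $E_s$. Its rows in $U$ annihilate $\Pi_sD$, so \eqref{eq:dual} gives $Q_\Lambda(D)\le C(\epsilon_s+\delta)$. On $E_s$, the form $Q_\Lambda$ is positive semidefinite with kernel $E_{s+1}$. Hence
\[
c\,|(\Pi_s-\Pi_{s+1})D|^2\le Q_\Lambda(\Pi_sD)\le Q_\Lambda(D)+C\epsilon_s .
\]
It follows that $\epsilon_{s+1}^2=\epsilon_s^2+|(\Pi_s-\Pi_{s+1})D|^2\lesssim\epsilon_s+\delta$. By induction, $\epsilon_s\lesssim\delta^{2^{-s}}$. If $x_1$ vanishes on $E_s$, then $|d_1|\le\epsilon_s$, and so $\alpha\ge2^{-s}$.

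\paragraph{Necessity.}
Suppose that $E$ has no certificate and contains a vector with $x_1\ne0$. Let $\Lcal_E$ consist of the $\Lambda\in\Lcal$ whose rows in $U$ vanish on $E$. The forms $Q_\Lambda|_E$ with $\Lambda\in\Lcal_E$ make up a linear space. This space is disjoint from the compact convex set of positive semidefinite forms on $E$ with trace one. Strict separation gives a symmetric operator $G$ on $E$ that is orthogonal to the space and has positive inner product with every member of the set. Thus $G$ is positive definite on $E$.

Extend $G$ by zero on $E^\perp$ and put $D=G^{1/2}$. The columns of $D$ span $E$, so $d_1\ne0$. For the same reason, $\Lcal_E$ is the kernel of the linear map $\Lambda\mapsto((\Lambda d)_j)_{j\in U}$ on $\Lcal$. The linear functional $\Lambda\mapsto Q_\Lambda(D)$ vanishes on this kernel. Therefore
\[
Q_\Lambda(D)\le C\sum_{j\in U}|(\Lambda d)_j|\qquad\text{for all }\Lambda\in\Lcal .
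\]
The left side is quadratic in $d$ and the right side is homogeneous of degree one. So for small $t>0$, the vectors $td_j$ have norm at most one and satisfy \eqref{eq:dual} with $\delta=0$. Hence $\omega(0)>0$ and $\alpha=0$.\qed

\section{Proofs for Section~\ref{sec:finite}}

We prove Theorem~\ref{thm:general} before Theorem~\ref{thm:main}, which uses its lower bound.

\subsection{Proof of Theorem~\ref{thm:upper}}

If $\delta>1$, then $\omega(\delta)=1$ and the error bound is trivial. Assume $\delta\le1$. For a given $f\in\Fcal$, let $d=(f_j-f_j^\dagger)_{j\in M}$ and define
\[
[b]=\big(\|b^\top d\|^2+\delta^2|b|^2\big)^{1/2},\qquad s(\Lambda)=\sum_{j=1}^k[\Lambda_j],
\]
where $\Lambda_j$ is the $j$th row of $\Lambda$. The right side of \eqref{eq:dev} is at most $2\delta[b]$. Expanding one factor of $(b^\top d)^2$ gives
\[
\big|\|b^\top d\|_n^2-\|b^\top d\|^2\big|\le4\sqrt k\,\delta|b|\,[b].
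\]
Consequently,
\begin{equation}\label{eq:norms}
\|b^\top d\|_n\lesssim[b]\lesssim\|b^\top d\|_n+\delta|b| .
\end{equation}
For $\varphi=\Lambda d$, identity \eqref{eq:orth} and the bound $\|f_j^\dagger-f_j^*\|\le\delta$ give
\begin{equation}\label{eq:bias}
\Big|\sum_{j=1}^k\EE[f_j^\dagger\varphi_j]\Big|\le\delta s(\Lambda).
\end{equation}

\paragraph{First step: $f^\dagger$ has a small objective.}
Take any $f\in\Fcal$ and $|\Lambda|\le1$. Since $|f_j^\dagger|\le1$, we have $-\|\varphi_j\|_n\le\EE_n[f_j^\dagger\varphi_j]$. By \eqref{eq:dev}, \eqref{eq:bias} and \eqref{eq:norms},
\[
L_n(f^\dagger,f,\Lambda)\le\sum_{j=1}^k\EE_n[f_j^\dagger\varphi_j]\le3\delta s(\Lambda)\le C(\delta\|\varphi\|_n+\delta^2).
\]
So the objective in \eqref{eq:est} is at most $C\delta$ at $f^\dagger$, and hence also at $\hat f$.

\paragraph{Second step: test $\hat f$ against $f^\dagger$.}
From now on let $f=\hat f$. Take $|\Lambda|=1$, so that $s(\Lambda)\ge\delta$. The triple $(\hat f,f^\dagger,-\Lambda)$ has $\varphi=\Lambda d$. The bound $\Psi_n(\hat f,f^\dagger,-\Lambda)\le C\delta$ and \eqref{eq:norms} give
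\[
\sum_{j\in K\cup M}\EE_n[\hat f_j\varphi_j]\le C\Big(\sum_{j\in U}[\Lambda_j]+\delta s(\Lambda)\Big).
\]
By \eqref{eq:dev}, the same holds with $\EE$ in place of $\EE_n$ and a larger $C$. Moreover,
\[
\sum_{j\in M}\EE[d_j\varphi_j]=\sum_{j\in K\cup M}\EE[\hat f_j\varphi_j]-\sum_{j=1}^k\EE[f_j^\dagger\varphi_j]+\sum_{j\in U}\EE[f_j^\dagger\varphi_j].
\]
Using \eqref{eq:bias} and $|\EE[f_j^\dagger\varphi_j]|\le[\Lambda_j]$, we obtain
\begin{equation}\label{eq:almost}
\sum_{j\in M}\EE[d_j\varphi_j]\le C\Big(\sum_{j\in U}[\Lambda_j]+\delta\sum_{j\notin U}[\Lambda_j]\Big).
\end{equation}
By homogeneity, this holds for all $\Lambda\in\Lcal$.

\paragraph{Third step: pass to the program.}
Put $\tilde d_j=(d_j,\delta e_j)\in L_2(P)\oplus\RR^M$. These vectors span a Euclidean space and have norm at most $\sqrt5$. We have $|(\Lambda\tilde d)_j|=[\Lambda_j]$, and for $j\in M$,
\[
\ip{\tilde d_j}{(\Lambda\tilde d)_j}=\EE[d_j\varphi_j]+\delta^2\Lambda_{jj}\le\EE[d_j\varphi_j]+\delta[\Lambda_j].
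\]
By \eqref{eq:almost}, $\tilde d$ satisfies \eqref{eq:dual} with the right side multiplied by some constant $C'\ge\sqrt5$. So $\tilde d/C'$ is feasible, by Lemma~\ref{lem:omega}(a). We conclude that
\[
\|\hat f_1-f_1^*\|\le|\tilde d_1|+\delta\le(C'+1)\,\omega(\delta).
\]

\paragraph{Finite classes.}
For each $f$, choose an orthonormal eigenbasis $(b_l)$ of $\EE[dd^\top]$. The variable $u\,b_l^\top d$ is bounded by $2\sqrt k$ and has variance at most $\|b_l^\top d\|^2$. Apply Bernstein's inequality and a union bound over at most $2k^2N^k$ triples $(f,u,l)$. With probability at least $1-\eta$, this gives \eqref{eq:dev} for every $b=b_l$, with $\delta/\sqrt k$ in place of $\delta$. For a general $b=\sum_lt_lb_l$, use $\sum_l|t_l|\le\sqrt k|b|$ and $\sum_l|t_l|\,\|b_l^\top d\|\le\sqrt k\,\|b^\top d\|$.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

A law is $b$-valid if and only if $\EE[\rho_i(y,x^b,z)\,g((\xi_j)_{j\preceq i})]=0$ for all $i$ and all continuous $g$. So $\Ccal_0$ and $\Ccal_1$ are convex and weakly compact. They have a common element, obtained from any solution by setting $x^0=x^1$. Mix a pair $(\mu_0,\mu_1)$, with weight $t^{-2}$, with this common element. Joint convexity of $\Hel^2$ then gives
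\begin{equation}\label{eq:scale}
\Omega(t\delta)\le t\,\Omega(\delta)\qquad(t\ge1).
\end{equation}

\paragraph{Upper bound.}
Fix $\delta\in(0,1]$. Apply Lemma~\ref{lem:test} of Appendix~\ref{app:aux} to $\Ccal_0,\Ccal_1$ with $\gamma=\Omega(\delta)$, and let $\psi$ be the resulting function. For $f,f'\in\Fcal$, let $\psi_{f,f'}(W)$ be $\psi$ evaluated at $y=f_K^*(W)$, $x^0=f(W)$, $x^1=f'(W)$. Define
\begin{equation}\label{eq:set}
\mathcal A_\delta=\big\{f\in\Fcal:\ \max_{f'\in\Fcal}\EE_n[\psi_{f',f}]\le0\big\}.
\end{equation}
Let $(P,f^*)$ be admissible and $f\in\Fcal$. By the tower property, the law of $(f_K^*,f_M^*,f)$ is in $\Ccal_0$ and the law of $(f_K^*,f,f_M^*)$ is in $\Ccal_1$. Markov's inequality gives $\Pr(\EE_n\psi_{f,f^*_M}>0)\le e^{-n\delta^2/4}$. If $\|f_1-f_1^*\|\ge\Omega(\delta)+3\delta$, it also gives $\Pr(\EE_n\psi_{f^*_M,f}\le0)\le e^{-n\delta^2/4}$. So with probability at least $1-2N^ke^{-n\delta^2/4}$, the set $\mathcal A_\delta$ contains $f_M^*$, and all its elements have error at most $\Omega(\delta)+3\delta$.

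To bound the mean squared error, combine the levels $\delta^{(t)}=2^tC_0\delta_n\le1$, $t=0,1,\dots$, in the manner of Lepski's method. Choose $C_0=C_0(k)\ge1$ so that level $t$ fails with probability at most $e^{-4^t}$. Output an element of $\bigcap_{s\ge t}\mathcal A_{\delta^{(s)}}$ for the smallest $t$ at which this set is nonempty. If there is no such $t$, output any element of $\Fcal$.

If all levels $s\ge t$ succeed, the output lies in $\mathcal A_{\delta^{(t)}}$. By \eqref{eq:scale}, the error is thus at most $2^tC_0\{\Omega(\delta_n)+3\delta_n\}$ with probability at least $1-2e^{-4^t}$. When $2^tC_0\delta_n>1$, this bound holds trivially. Summing over $t$ proves the upper bound.

\paragraph{Lower bound: construction.}
Let $m=\lfloor\log_2N\rfloor$ and $\delta^2=m/(4n)$, so that $\delta\ge\delta_n/3$. Take $\mu_b\in\Ccal_b$ with $\Hel(\mu_0,\mu_1)\le\delta$, and let $\nu_b$ be a $b$-valid law with marginal $\mu_b$. Identify the circle $\mathbb T=\RR/4\mathbb Z$ with $[-2,2)$, and fix a large integer $J$. For $\sigma\in\{0,1\}^m$ and a key $\kappa\in\mathbb T^{[J]\times U}$, generate $W\sim P_{\sigma,\kappa}$ as follows.
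\begin{enumerate}
\item Draw $B\in[m]$ and $I\in[J]$ uniformly and independently. Then draw $\xi\sim\nu_{\sigma_B}$.
\item Put $\tilde\xi_j=\xi_j+\kappa_{I,j}\in\mathbb T$ for $j\in U$, and $\tilde\xi_j=\xi_j$ otherwise.
\item Independently for each $j$, split $\tilde\xi_j$ into shares $(\tilde\xi_{j,s})_{s\in S_j}$ in $\mathbb T$ (in $\mathbb T^2$ if $j\in M$). The shares are uniform subject to having sum $\tilde\xi_j$.
\item Put $W_s=(B,I,(\tilde\xi_{j,s})_{j:\,s\in S_j})$.
\end{enumerate}
Steps 2 and 3 are a one-time pad and additive secret sharing. From $W_{S_j}$ one recovers $B$, $I$ and $\tilde\xi_j$. So the following are functions of $W_{S_j}$, which we clip to $[-1,1]$ off the support:
\[
f_j^*=y_j\ \ (j\in K),\qquad f_j^*=f_j^\sigma=x_j^{\sigma_B}\ \ (j\in M),\qquad f_j^*=\tilde\xi_j-\kappa_{I,j}=z_j\ \ (j\in U).
\]
The known functions and the classes $\Fcal_j=\{f_j^\sigma:\sigma\in\{0,1\}^m\}$ do not depend on $\kappa$. They define a problem of size $N$.

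Any proper subset of the shares of $\tilde\xi_j$ is uniform, whatever the value of $\tilde\xi_j$. Therefore the conditional law of $W_{T_i}$ given $(B,I,\xi)$ depends only on $(B,I,(\xi_j)_{j\preceq i})$. For bounded $g$, there is then a bounded $\bar g$ with
\[
\EE[\rho_i(f^*)\,g(W_{T_i})]=\EE\big[\rho_i(y,x^{\sigma_B},z)\,\bar g(B,I,(\xi_j)_{j\preceq i})\big]=0 .
\]
The last equality is the validity of $\nu_{\sigma_B}$. So every pair $(P_{\sigma,\kappa},f^*)$ is admissible.

\paragraph{Lower bound: risk.}
We use Assouad's method. Draw $\sigma$ and $\kappa$ uniformly. We may assume $|\hat f_1|\le1$. The Bayes risk is the expectation of $(\hat f_1-f_1^\sigma)^2$ at an additional observation. This loss is at most $4$, and it depends only on $\sigma$ and the $n+1$ observations.

With probability at least $1-(n+1)^2/J$, the $n+1$ indices $I$ are distinct. In that case the padded values $\tilde\xi_j$, $j\in U$, are independent uniform variables, independent of $\sigma$ and of all the triples $(B,I,\xi)$. Replacing the padded values by fresh uniform variables thus changes the Bayes risk by at most $4(n+1)^2/J$. After this replacement, each observation is a randomization of $(B,y,x^0,x^1)$ by a kernel that does not depend on $\sigma$. It suffices to consider predictors that see these reduced observations. Call their law $\bar P_\sigma$.

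Suppose $\sigma$ and $\sigma'$ differ only in coordinate $l$. Then $\Hel^2(\bar P_\sigma,\bar P_{\sigma'})\le\delta^2/m=1/(4n)$. So their $n$-fold products have total variation distance at most $1/2$, and their minimum has mass at least $1/2$. For any prediction $t$, we have $(t-x_1^0)^2+(t-x_1^1)^2\ge\Delta^2/2$. Hence the event that the additional observation has $B=l$ contributes at least
\[
\frac1{8m}\int\Delta^2\,d(\mu_0\wedge\mu_1)
\]
to the average of the risks at $\sigma$ and $\sigma'$. Average over the other coordinates, sum over $l$, let $J\to\infty$, and take the supremum over $\mu_0,\mu_1$. With \eqref{eq:scale}, this gives
\[
R(n,N)^2\ge\Omega(\delta)^2/8\ge\Omega(\delta_n)^2/72 .
\]
If $U=\emptyset$, there is no key. The construction then uses only $2^m\le N$ admissible pairs, so the same bound holds for $R^{\mathrm{list}}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

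By Theorem~\ref{thm:upper} with $f^\dagger=f^*$ and Lemma~\ref{lem:omega}(b), the error of \eqref{eq:est} is at most $C\omega(\delta_n)\sqrt{1+\ln(1/\eta)}$ with probability at least $1-\eta$, for every $\eta\in(0,1)$. Integrating gives the upper bound.

By Theorem~\ref{thm:general} and \eqref{eq:scale}, both lower bounds follow if we show that
\begin{equation}\label{eq:goal}
\Omega(C\delta)\ge c\,\omega(\delta)\qquad(0<\delta\le1).
\end{equation}
We must turn the orthogonality constraints in \eqref{eq:sdp} into exact conditional moment restrictions on bounded variables. Elliptical laws do this.

\paragraph{First step: elliptical laws.}
Fix a rotation invariant density $\pi$ on $\RR^{k+|M|}$ that is supported in the unit ball, is positive on the closed ball of radius $1/2$, and has a smooth square root. For positive definite $\Sigma$, let $\pi_\Sigma$ be the image of $\pi$ under $\Sigma^{1/2}$. An invertible linear map $F$ sends $\pi_\Sigma$ to $\pi_{F\Sigma F^\top}$. We use two properties.
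\begin{enumerate}
\item[(i)] Let $\theta\sim\pi_\Sigma$. If $a^\top\Sigma b_l=0$ for all $l$, then $\EE[a^\top\theta\mid(b_l^\top\theta)_l]=0$. Indeed, for $a\neq0$, reflect $\Sigma^{-1/2}\theta$ across the hyperplane orthogonal to $\Sigma^{1/2}a$. This preserves its law and every $b_l^\top\theta$, and it changes the sign of $a^\top\theta$.
\item[(ii)] If $\Sigma,\Sigma'$ have eigenvalues in $[1/2,C_1]$, then $\Hel(\pi_\Sigma,\pi_{\Sigma'})\le C|\Sigma-\Sigma'|$. This holds because $\sqrt{\pi_\Sigma(x)}$ is smooth in $(\Sigma,x)$ and has uniformly bounded support. Moreover, $\pi_\Sigma\ge c$ on the ball of radius $1/4$.
\end{enumerate}

\paragraph{Second step: two valid laws.}
Let $(d,v)$ attain $\omega(\delta)$. Projecting the $v_j$ onto the span of the $d_j$ preserves \eqref{eq:sdp}. So we may assume that all vectors lie in $\RR^{|M|}$. Let $D$ and $V$ be the matrices with rows $d_j$ and $v_j$. Let $\bar D$ be the matrix with $k$ rows whose $j$th row is $0$ for $j\in K$, $d_j$ for $j\in M$, and $v_j$ for $j\in U$. Then
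\[
|V|\le2\sqrt k,\qquad|\bar D|\le\sqrt k,\qquad|V-\bar D|\le\sqrt k\,\delta .
\]
Take $A$ from Assumption~\ref{ass:nd}, multiplied by a large constant that depends only on the system. Put $s_0=-1$ and $s_1=1$. For $b\in\{0,1\}$, draw $(u,\zeta)\in\RR^k\times\RR^{|M|}$ from $\pi_{\Sigma_b}$, where
\[
\Sigma_b=\begin{pmatrix}A&s_bV/2\\ s_bV^\top/2&I\end{pmatrix}
\]
is positive definite because $A$ is large. Let $w=u-s_b\bar D\zeta/2$ and define
\begin{equation}\label{eq:embed}
y=\gamma w_K,\qquad x^0=\gamma(w_M-D\zeta/2),\qquad x^1=\gamma(w_M+D\zeta/2),\qquad z=\gamma u_U .
\end{equation}
Here $\gamma>0$ is a constant small enough that all entries lie in $[-1,1]$.

Under law $b$, we have $(y,x^b,z)=\gamma u$. Each $\xi_j$ is a linear function of $u_j$ and, if $j\in M$, of $d_j^\top\zeta$. Let $j\preceq i$. The $\Sigma_b$-inner product of $a_i^\top u$ with $u_j$ is $(Aa_i)_j=0$. For $j\in M$, its inner product with $d_j^\top\zeta$ is $s_ba_i^\top Vd_j/2$, which vanishes by \eqref{eq:sdp}. By (i), law $b$ is $b$-valid. Let $\mu_b\in\Ccal_b$ be its marginal.

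\paragraph{Third step: the marginals are close.}
Under law $b$, the pair $(w,\zeta)$ has density $\pi_{\Gamma_b}$, where
\[
\Gamma_b=\begin{pmatrix}A'&s_b(V-\bar D)/2\\ s_b(V-\bar D)^\top/2&I\end{pmatrix},\qquad
A'=A-\tfrac14(V\bar D^\top+\bar DV^\top)+\tfrac14\bar D\bar D^\top .
\]
The block $A'$ does not depend on $b$. Hence $|\Gamma_0-\Gamma_1|\le C\delta$, even though $D$ may be of order one. Since $A$ is large, both matrices have eigenvalues in $[1/2,C_1]$.

By \eqref{eq:embed}, $(y,x^0,x^1)$ is the same function of $(w,\zeta)$ under both laws. So (ii) gives $\Hel(\mu_0,\mu_1)\le C\delta$. Also, $\mu_0\wedge\mu_1$ dominates the image of $\min(\pi_{\Gamma_0},\pi_{\Gamma_1})$ under this function, and $\Delta=\gamma d_1^\top\zeta$. By (ii) again,
\[
\int\Delta^2\,d(\mu_0\wedge\mu_1)\ge c\gamma^2\int_{|(w,\zeta)|\le1/4}(d_1^\top\zeta)^2\,dw\,d\zeta\ge c'\,\omega(\delta)^2 .
\]
This proves \eqref{eq:goal}. Lemma~\ref{lem:omega}(c) gives the form $\delta_n^\alpha$.\qed

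\subsection{Proof of Corollary~\ref{cor:closed}}

The first claim combines the two bounds of Theorem~\ref{thm:general}. For the second, it suffices to show that identification is equivalent to $\Omega(\delta)\to0$ as $\delta\to0$.

Two solutions with different targets give a law $\mu\in\Ccal_0\cap\Ccal_1$ with $\int\Delta^2d\mu>0$. Then $\Omega(0)>0$.

Conversely, suppose $\Omega(\delta)$ does not tend to zero. There are pairs $(\mu_0,\mu_1)$ with Hellinger distance tending to zero and $\int\Delta^2d\mu_0$ bounded away from zero. By weak compactness, a subsequence has a common limit $\mu\in\Ccal_0\cap\Ccal_1$ with $\int\Delta^2d\mu>0$. Since $U=\emptyset$, we may apply the construction of Appendix~\ref{app:general} with $m=1$ and $\nu_0=\nu_1=\mu$. It gives one distribution with two solutions whose targets differ.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

For $f\in\Fcal$, let $\Pcal_f$ be the set of laws of $W$ under which $f$ solves \eqref{eq:system}. It is convex and, by continuity, weakly compact. Put $\delta=1/(2\sqrt n)$. Suppose $P\in\Pcal_f$ and $P'\in\Pcal_{f'}$ satisfy $\Hel(P,P')\le\delta$. Their $n$-fold products have total variation distance at most $1/2$. The two-point calculation in Appendix~\ref{app:general} gives
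\[
r_n^2\ge\frac18\int(f_1-f_1')^2\,d(P\wedge P').
\]
For each ordered pair $(f,f')$, apply Lemma~\ref{lem:test} to $\Pcal_f,\Pcal_{f'}$ with $\Delta=f_1'-f_1$ and $\gamma=3r_n$. Call the resulting function $\psi_{f,f'}$. Form the set \eqref{eq:set} from $n'=\lceil16n\ln(2|\Fcal|/\eta)\rceil$ observations. As before, except with probability $2|\Fcal|e^{-n'\delta^2/4}\le\eta$, this set is nonempty and all its elements have error at most $3r_n+3\delta$. Output any of them.\qed

\section{Proofs for Section~\ref{sec:disc}}\label{app:ex}

We index vectors by the functions they represent and take $\delta$ small. Throughout, $\zeta_X,\zeta_Z$ are unit vectors with inner product $\sigma\in(0,1)$. A \emph{fresh} vector is a unit vector orthogonal to all those already chosen. In each feasible point of \eqref{eq:sdp}, vectors that are not mentioned are zero. To verify Assumption~\ref{ass:nd}, we represent the functions by vectors such that each residual $\rho_i$ is orthogonal to all vectors with index $j\preceq i$.

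\subsection{Proof of Proposition~\ref{prop:chain}}

Let $\zeta_j=\zeta_X$ for even $j$ and $\zeta_j=\zeta_Z$ for odd $j$. The residuals are $Y-u_0$, with instruments of odd index, and $u_i-u_{i+1}$, with instruments of the same parity as $i$.

\emph{Nondegeneracy.} Represent $u_j$ by $\sigma^{\beta-j}\zeta_j$, and $Y$ by $u_0$ plus a fresh vector. The orthogonality conditions hold for every $\sigma$. Sum the Gram matrices over $\beta+1$ distinct values of $\sigma$. A null vector $c$ of the sum has $c_Y=0$. The polynomials $\sum_{j\text{ even}}c_j\sigma^{\beta-j}$ and $\sum_{j\text{ odd}}c_j\sigma^{\beta-j}$ then have $\beta+1$ roots, so $c=0$.

\emph{Upper bound on $\omega$.} Set $d_{-1}=0$. By \eqref{eq:sdp}, $|\ip{d_i-d_{i+1}}{d_l}|\le2\delta|d_l|$ whenever $-1\le i<p$, $0\le l\le p$ and $l\equiv i\pmod2$. Using this twice, for $0\le i<p$,
\[
|d_i|^2\le\ip{d_{i+1}}{d_i}+2\delta|d_i|\le(|d_{i-1}|+2\delta)|d_{i+1}|+2\delta|d_i| .
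\]
With $t_i=|d_i|+2\delta$, this gives $t_i\le3\sqrt{t_{i-1}t_{i+1}}$. So $\ln t_i+i^2\ln3$ is convex on $\{-1,\dots,p\}$. Since $t_{-1}=2\delta$ and $t_p\le3$, we get $t_j\lesssim\delta^{(p-j)/(p+1)}$.

\emph{Lower bound on $\omega$.} Let $\sigma=\delta^{1/(p+1)}\le1/2$. Take $d_j=v_j=\sigma^{p-j}\zeta_j/2$ for $0\le j\le p$, and $v_Y=\delta\zeta_Z/2$. If $p<\beta$, then $u_{p+1}$ is unmodeled, and we take
\[
v_{p+1}=\frac{\zeta_p-\sigma\zeta_{p+1}}{2(1-\sigma^2)} .
\]
Then $v_Y-v_0\perp\zeta_Z$ and $v_i-v_{i+1}\perp\zeta_i$ for all $0\le i<\beta$. This point is feasible and has $|d_j|=\delta^{(p-j)/(p+1)}/2$.\qed

\subsection{Proof of Proposition~\ref{prop:ls}}

\emph{Nondegeneracy.} Take $\sigma=1/2$, $g=\zeta_Z$ and $h=\zeta_X/2$. Let $e$ be fresh, and let $Y$ be $h+e$ plus a fresh vector.

\emph{Modeled residual.} The orthogonality constraints are
\[
v_Y-v_h-v_e\perp d_g,d_e,\qquad v_e\perp d_h,\qquad v_g-v_h\perp d_h .
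\]
They imply $|\ip{d_e}{d_h}|\le\delta|d_h|$, and then $|d_e|^2\le\delta|d_h|+3\delta|d_e|$. They also imply
\[
|d_h|^2\le\ip{d_g}{d_h}+2\delta\le|d_e|+5\delta\le\sqrt{\delta|d_h|}+8\delta .
\]
Hence $|d_h|\lesssim\delta^{1/3}$. Conversely, with $\sigma=\delta^{1/3}$, the following point is feasible:
\[
d_g=v_g=\zeta_Z,\quad d_h=v_h=\sigma\zeta_X,\quad d_e=-\sigma^2\zeta_Z,\quad v_e=d_e+\sigma^3\zeta_X,\quad v_Y=\sigma^4\zeta_Z .
\]

\emph{Unmodeled residual.} Now there is no $d_e$. Take $\sigma=1/2$, $d_g=v_g=\zeta_Z$, $d_h=v_h=\zeta_X/2$ and $v_e=-(\zeta_Z-\zeta_X/2)/3$. This point is feasible at $\delta=0$.\qed

\subsection{Proof of Proposition~\ref{prop:nested}}

\emph{Nondegeneracy.} Represent $h_0,\dots,h_\tau$ by orthonormal vectors, and $g_t$ by $c_t(h_{t-1}+h_t)$ plus a fresh vector. Use $c_t=1$ in the stagewise case and $c_t=\tau-t+1$ in the joint case.

\emph{Stagewise selection.} Set $d_{h_0}=0$. The constraints are $v_{h_{t-1}}-v_{h_t}\perp d_{g_t}$ and $v_{g_t}-v_{h_t}\perp d_{h_t}$. They give
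\[
|d_{h_t}|^2\le\ip{d_{g_t}}{d_{h_t}}+2\delta\le|d_{h_{t-1}}|+4\delta,
\]
so $|d_{h_\tau}|\lesssim\delta^{2^{-\tau}}$. Conversely, let $\sigma_t=\delta^{2^{-t}}$, and choose unit vectors $\zeta_0,\dots,\zeta_\tau$ with $\ip{\zeta_{t-1}}{\zeta_t}=\sigma_t$. The point $v_{h_0}=\delta\zeta_0$, $d_{h_t}=v_{h_t}=\sigma_t\zeta_t$, $d_{g_t}=v_{g_t}=\zeta_{t-1}$ is feasible.

\emph{Joint selection.} The second constraint becomes $v_{g_t}-v_{g_{t+1}}-v_{h_t}\perp d_{h_t}$. Add all $2\tau$ constraints and replace $v$ by $d$, at a cost of $O(\delta)$. The terms involving the $d_{g_t}$ cancel, leaving $\sum_t|d_{h_t}|^2\lesssim\delta$. Conversely, with $\sigma=\sqrt\delta$, the point $d_{g_\tau}=v_{g_\tau}=\zeta_Z$, $d_{h_\tau}=v_{h_\tau}=\sigma\zeta_X$, $v_{h_{\tau-1}}=\delta\zeta_Z$ is feasible.\qed

\section{Auxiliary Lemma}\label{app:aux}

The following is a form of the Le Cam--Birg\'e test. We include a proof because our sets of distributions need not be dominated.

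\begin{lemma}\label{lem:test}
Let $\Pcal_0,\Pcal_1$ be convex, weakly compact sets of laws on a compact metric space. Let $\Delta$ be continuous with $|\Delta|\le2$, and let $\delta\in(0,1]$ and $\gamma\ge0$. Suppose that $\int\Delta^2d(P_0\wedge P_1)\le\gamma^2$ whenever $P_0\in\Pcal_0$, $P_1\in\Pcal_1$ and $\Hel(P_0,P_1)\le\delta$. Then there is a continuous $\psi$ such that
\[
\EE_{P_0}e^{-\psi}\le1-\delta^2/4\qquad\text{and}\qquad\EE_{P_1}e^{\psi}\le1-\delta^2/4 .
\]
The first bound holds for all $P_0\in\Pcal_0$ with $\|\Delta\|_{L_2(P_0)}\ge\gamma+3\delta$, and the second for all $P_1\in\Pcal_1$.
\end{lemma}

\begin{proof}
Let $\Pcal_0'=\{P_0\in\Pcal_0:\int\Delta^2dP_0\ge(\gamma+3\delta)^2\}$, which is convex and weakly compact. If $\Pcal_0'$ is empty, take $\psi=-1$. If $\Pcal_1$ is empty, take $\psi=1$. Assume that neither is empty.

Let $p_0,p_1$ be the densities of a pair with respect to $P_0+P_1$. Since $\sqrt{p_0}\le\sqrt{p_0\wedge p_1}+|\sqrt{p_0}-\sqrt{p_1}|$, the bound $\Hel(P_0,P_1)\le\delta$ implies $\|\Delta\|_{L_2(P_0)}\le\gamma+2\delta$. So every pair in $\Pcal_0'\times\Pcal_1$ has Hellinger distance greater than $\delta$.

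Let $G(\psi;P_0,P_1)=(\EE_{P_0}e^{-\psi}+\EE_{P_1}e^{\psi})/2$. Its infimum over continuous $\psi$ is at most $\int\sqrt{p_0p_1}=1-\Hel^2/2$. To see this, truncate $\frac12\ln(p_0/p_1)$ and approximate the result in $L_1(P_0+P_1)$ by continuous functions with the same bound.

The function $G$ is convex and continuous in $\psi$. It is affine and weakly continuous on the compact convex set $\Pcal_0'\times\Pcal_1$. Under these conditions the minimax theorem of \citet{sion1958} allows us to exchange the infimum and the maximum. Hence some continuous $\psi$ satisfies
\[
\tfrac12\Big(\max_{\Pcal_0'}\EE_{P_0}e^{-\psi}+\max_{\Pcal_1}\EE_{P_1}e^{\psi}\Big)\le1-\delta^2/4 .
\]
Adding a constant to $\psi$ makes both maxima equal to their geometric mean, which is at most $1-\delta^2/4$.
\end{proof}

\end{document}
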